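# From External Regret to Swap Regret with Time Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Swap regret measures how much an online algorithm with $N$ actions could have saved by consistently replacing each of its actions with another. A time selection function restricts this comparison to some of the $T$ time steps. Small average swap regret is known to be attainable after a number of steps polylogarithmic in $N$. With $M$ arbitrary time selection functions, however, the known methods need a number of steps that is at least linear in $N$ or exponential in $M$.

We give a deterministic black-box reduction from external regret that removes this gap. On all $M$ functions simultaneously, its swap regret is
$$O\Big(\min\Big\{\frac{T\log\log N}{\log T},\ \sqrt{TN\log N}\Big\}+\sqrt{T\log M}\Big).$$
Thus $(\log N)^{O(1/\epsilon)}+O(\epsilon^{-2}\log M)$ steps suffice for average regret $\epsilon$. The selection may also depend on the action played. In that model the bound, capped at $T$, is optimal up to a constant factor for $M\ge4$ and $T\le N^{0.99}$.

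We also consider the stronger guarantee of the sleeping experts setting, in which a function that selects $T_I$ steps must have swap regret at most $\epsilon T_I+C$. For every fixed $\epsilon<1/2$ with $1/\epsilon$ not an integer, and for $N$ and $T$ sufficiently large polynomials in $M$, the best possible $C$ is $M^{\lfloor 1/\epsilon\rfloor-1}$ up to logarithmic factors.

## 1. Introduction

Suppose that an online algorithm has recommended driving routes for a year and is then audited. The auditor searches the record for a simple correction that would have reduced the loss. One kind of correction is "always take the tunnel," and protection against it is called low *external regret*. A more pointed kind is "take the tunnel wherever the algorithm said bridge, and the ferry wherever it said tunnel," which leads to *swap regret*. An auditor who knows the circumstances of each day can go further and add "but only when it rains." Such a qualification is a *time selection function*. We would like to withstand every swap of the $N$ actions, qualified by any one of $M$ such functions.

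Blum and Mansour (2007) showed how to turn any external regret algorithm into a swap regret algorithm, obtaining regret $O(\sqrt{TN\log N})$ over $T$ steps. They also gave finite-time bounds with time selection, which Khot and Ponnuswami (2008) improved. For swaps, the improved bound is $O(\sqrt{T(N\log N+\log M)})$. None of these bounds says anything until $T$ is of order $N\log N$.

Without time selection, this barrier was removed by Dagan et al. (2024) and Peng and Rubinstein (2024), whose algorithms reach average swap regret $\epsilon$ in $(\log N/\epsilon)^{O(1/\epsilon)}$ steps. These algorithms hold distributions fixed for long periods. Time selection pulls in the opposite direction, since the algorithm must react at every step to the functions that are active. For Boolean functions one can run a separate copy for each pattern of active functions, but this multiplies the number of steps by $2^M$.

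Our main result is a reduction in which time selection has only an additive cost. Let $A$ have external regret $R_A(n,K)$ over $n$ steps with $K$ actions. For any $n$ and $d$ with $n\min\{N,(n+5)^{d-1}\}\le T$, we obtain swap regret at most
$$\frac{T}{d+1}+40\,\frac Tn\,R_A(n,N)+2R_A(T,M)$$
on each of the $M$ functions (Theorem 5). The last term is just the external regret of choosing among $M$ experts. With exponential weights, average regret $\epsilon$ is reached in
$$(\log N)^{O(1/\epsilon)}+O(\epsilon^{-2}\log M)$$
steps. For example, when $\epsilon$ is fixed and $M=N$, the best previous bound known to us is of order $N\log N$ steps, and ours is polylogarithmic in $N$. The reduction runs in polynomial time and computes no stationary distribution. It also allows the selection to depend on the action played, and for that model Section 4 gives matching lower bounds when $T\le N^{0.99}$.

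In the sleeping experts setting one asks for more: a function that selects only $T_I$ steps should have regret small compared with $T_I$. For external regret, a bound $\epsilon T_I+C$ is possible with $C=O(\epsilon^{-1}\log MN)$. We show that swap regret behaves very differently. When there are many actions, $C$ must be polynomial in $M$, and we find the exact exponent. It is $1$ for $1/3<\epsilon<1/2$, it is $2$ for $1/4<\epsilon<1/3$, and so on (Corollary 14).

**Related work.** Regret with modification rules and time selection was introduced by Lehrer (2003). Besides the bounds above, Mohri and Yang (2017) give a computationally faster algorithm for swap regret with time selection, and Lee et al. (2022) treat selection that depends on the action. Ito (2020) gives a randomized reduction for plain swap regret, and a tight lower bound when regret is measured on sampled actions. The preprint arXiv:2612.46695 credits Zou (2026) with determining the optimal rate of plain swap regret up to constants. We have not seen Zou's work, and we claim no new rate for the problem without selection. Our Theorem 8 may well follow from that work, and is proved here to keep the optimality statement self-contained.

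Several ingredients are borrowed. Assigning one learner to each action, with losses scaled by the probability of that action, is the idea of Blum and Mansour (2007). Lazy updates, and a uniform mixture of levels whose regrets telescope, come from Dagan et al. (2024) and Peng and Rubinstein (2024). So does the use of a tree with rewards increasing in depth for lower bounds. Zhang et al. (2024) replace a fixed point by an average of iterates. Equation (1) below is an orthogonality condition in the style of Blackwell (1956). The main new step in our reduction is to separate the choice of a replacement action, which changes slowly, from the decision to use it, which may change at every step.

## 2. Model and Preliminaries

There are $N\ge2$ actions, a known horizon $T$, and a family $\mathcal I$ of $M$ *selection functions*. We write $[N]=\{1,\dots,N\}$. At step $t$ the adversary reveals a value $I(t,i)\in[0,1]$ for every $I\in\mathcal I$ and $i\in[N]$. The algorithm then chooses a distribution $p^t$ on $[N]$, and the adversary reveals a loss vector $\ell^t\in[0,1]^N$. Each choice of the adversary may depend on everything that precedes it.

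If $I(t,i)$ does not depend on $i$, we call $I$ a *time selection function*, write $I(t)$, and let $T_I=\sum_t I(t)$.

For a sequence of distributions $p=(p^1,\dots,p^T)$, let $L(p)=\sum_t p^t\cdot\ell^t$. For $I\in\mathcal I$ and $F:[N]\to[N]$, define
$$R_{I,F}(p)=\sum_{t=1}^T\sum_{i=1}^N I(t,i)\,p_i^t\,(\ell_i^t-\ell^t_{F(i)}),\qquad R_I(p)=\max_F R_{I,F}(p).$$
We omit $p$ when it is the sequence played by the algorithm. Ordinary swap regret is the case $I\equiv1$. Note that $R_{I,F}(p)$ is linear in $p$ and is at most $T$.

**Definition 1** *A deterministic algorithm $A$ has external regret $R_A(n,K)$ if, when started with horizon $n$ and $K$ actions, its distributions $q^t$ satisfy*
$$\sum_{t=1}^n q^t\cdot\ell^t\le\sum_{t=1}^n\ell_j^t+R_A(n,K)$$
*for all $\ell^1,\dots,\ell^n\in[0,1]^K$ and all $j\in[K]$.*

Padding with zero vectors shows that the guarantee also holds for shorter sequences. We will give $A$ *gain* vectors $g^t\in[-b,b]^K$, by passing it the losses $(b-g_j^t)/(2b)$. Its guarantee then reads $\sum_t(g_j^t-q^t\cdot g^t)\le 2bR_A(n,K)$.

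The exponential weights algorithm has external regret $\sqrt{(n/2)\ln K}$ and uses $O(K)$ operations per step (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

## 3. Generic reduction with selection functions

The reduction is a chain of *stages*. A stage reads a sequence of distributions online and produces another one, whose total loss is smaller by roughly the largest regret of the input. Since total loss lies between $0$ and $T$, a typical sequence in a chain of $d$ stages has regret about $T/d$. We play the average of all the sequences.

A stage has to learn a replacement for each of $N$ actions, and $T$ may be much smaller than $N$. This is possible when the input uses few actions in the following fractional sense.

**Definition 2** *The width of a sequence of distributions $p$ is $W(p)=\sum_{i=1}^N\max_t p_i^t$.*

This quantity is known in universal coding as the Shtarkov sum. A constant sequence has width $1$, and every sequence has width at most $N$. We will make each stage increase the width by a factor that does not depend on $M$.

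Fix an algorithm $A$ and an integer $n\ge1$, and put $\rho=R_A(n,N)/n$. We first build a lazy version of $A$, with a real parameter $s\ge1$, which we call $\mathrm{Lazy}(s)$. At step $t$ it is told a *scale* $y^t\in[0,1]$, outputs a distribution $q^t$ on $[N]$, and receives a gain vector with $\|g^t\|_\infty\le y^t$.

On steps with $y^t=0$ it outputs a fixed distribution and otherwise ignores the step. On the other steps, the *cap* is the smallest number $2^k$, $k\in\mathbb Z$, that is at least $\max_{\tau\le t}y^\tau$. The steps with a given cap $c$ form a *phase*. A phase is divided into *blocks*, and a block is closed as soon as the sum of $\|g^t\|_\infty$ over it reaches $sc$.

A fresh copy of $A$ with horizon $n$ is started at the beginning of each phase, and again whenever the current copy has completed $n$ blocks. Throughout a block we output the current distribution of this copy. When the block closes, the copy receives the sum of the block's gain vectors. The entries of this sum have absolute value at most $(s+1)c\le 2sc$, so we use $b=2sc$.

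**Lemma 3** *Let $X=\sum_t\|g^t\|_\infty$ and $Y=\max_t y^t$. Then $\mathrm{Lazy}(s)$ satisfies*

*(a) $\sum_t(g_j^t-q^t\cdot g^t)\le4\rho X+16\rho nsY$ for every action $j$;*

*(b) $\sum_j\max_t y^tq_j^t\le X/s+4Y$.*

**Proof** We may assume $Y>0$. Let $X_c$ be the part of $X$ that falls in the phase with cap $c$. This phase has at most $X_c/(sc)$ closed blocks. It therefore has at most $X_c/(sc)+1$ blocks, and uses at most $X_c/(nsc)+1$ copies of $A$. The caps are distinct powers of two below $2Y$, so their sum is at most $4Y$.

Each copy has regret at most $4scR_A(n,N)=4\rho nsc$ on the steps it serves. This includes an unclosed final block, which for the analysis we may regard as having been passed to the copy. The regret of the phase is thus at most $4\rho X_c+4\rho nsc$. Summing over phases gives (a).

For (b), consider a block with cap $c$ and distribution $q$. Throughout the block, $y^tq_j^t\le cq_j$. Bounding the maximum over blocks by their sum, each block contributes at most $c$ to the left side of (b). The total is at most $\sum_c(X_c/s+c)\le X/s+4Y$. ∎

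We now describe a stage. It has a parameter $D\ge1$ with $nD\le T$, which will bound the width of its input. Let $s=T/(nD)$. The stage runs three kinds of algorithms.

- For each action $i$, a *proposer* is a copy of $\mathrm{Lazy}(s)$, with output $q_i^t=(q_{i,j}^t)_j$.
- For each pair $(I,i)$, an *auditor* is a copy of $\mathrm{Lazy}(s)$, with output $u_{I,i}^t=(u_{I,i,j}^t)_j$.
- The *master* is a copy of $A$ with horizon $T$ and action set $\mathcal I$, with output $w^t=(w_I^t)_I$.

When the input $p^t$ arrives, the proposer and the auditors of action $i$ are given the scale $p_i^t$. From their outputs we compute
$$\theta_{i,j}^t=\frac{\sum_I w_I^t\,u_{I,i,j}^t\,I(t,i)}{\sum_I w_I^t\,u_{I,i,j}^t}\in[0,1],$$
with $\theta^t_{i,j}=0$ if the denominator vanishes. In either case,
$$\sum_I w_I^t\,u_{I,i,j}^t\,\big(I(t,i)-\theta_{i,j}^t\big)=0\qquad\text{for all }i,j.\tag{1}$$

The output $\hat p^t$ is the distribution of the action produced by the following experiment. Draw $i$ from $p^t$ and $j$ from $q_i^t$. Return $j$ with probability $\theta_{i,j}^t$, and otherwise return $i$. The stage computes this distribution exactly, so it uses no randomness.

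Once $\ell^t$ is known, let $r_{i,j}^t=p_i^t(\ell_i^t-\ell_j^t)$. The proposer of $i$ receives the gain vector $(\theta_{i,j}^tr_{i,j}^t)_j$. The auditor of $(I,i)$ receives $((I(t,i)-\theta_{i,j}^t)r_{i,j}^t)_j$. The entries of both vectors have absolute value at most $p_i^t$, as required. The master receives the gains
$$G_I^t=\sum_{i,j}u_{I,i,j}^t\big(I(t,i)-\theta_{i,j}^t\big)r_{i,j}^t\in[-1,1].$$

**Lemma 4** *If $W(p)\le D$, then $W(\hat p)\le(n+5)D$, and for every $I$ and $F$,*
$$R_{I,F}(p)\le L(p)-L(\hat p)+40\rho T+2R_A(T,M).$$

**Proof** Each lazy algorithm of action $i$ has $X\le\sum_tp_i^t$ and $Y=\max_tp_i^t$. Summed over $i$, these quantities are at most $T$ and $D$ respectively.

Whatever the values of $\theta$ are, we have $\hat p_j^t\le p_j^t+\sum_ip_i^tq_{i,j}^t$. Lemma 3(b), applied to the proposers, therefore gives
$$W(\hat p)\le D+T/s+4D=(n+5)D.$$

By Lemma 3(a), the regrets of the $N$ proposers add up to at most $4\rho T+16\rho nsD=20\rho T$. Comparing the proposer of $i$ with the action $F(i)$,
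$$\sum_{t,i}\theta_{i,F(i)}^t\,r_{i,F(i)}^t\le\sum_{t,i,j}q_{i,j}^t\theta_{i,j}^tr_{i,j}^t+20\rho T=L(p)-L(\hat p)+20\rho T,\tag{2}$$
where the equality follows from the definition of $\hat p^t$. The same estimate for the $N$ auditors of $I$ gives
$$\sum_{t,i}\big(I(t,i)-\theta_{i,F(i)}^t\big)\,r_{i,F(i)}^t\le\sum_tG_I^t+20\rho T.\tag{3}$$

By (1), the master's own gain $w^t\cdot G^t$ is zero at every step. Its regret guarantee thus implies $\sum_tG_I^t\le2R_A(T,M)$. Finally, the left sides of (2) and (3) add up to $R_{I,F}(p)$. ∎

It remains to chain the stages. Let $d\ge1$ satisfy $n\min\{N,(n+5)^{d-1}\}\le T$, and let $p^{(0)}$ be the sequence that always plays action $1$. For $h=1,\dots,d$, stage $h$ has parameter $D_h=\min\{N,(n+5)^{h-1}\}$, reads $p^{(h-1)}$, and outputs $p^{(h)}$. At each step the stages are evaluated in order, and our algorithm plays the average of the $d+1$ distributions.

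By induction and Lemma 4, $W(p^{(h-1)})\le D_h$, so the lemma applies to every stage. For the last sequence we use only $R_{I,F}(p^{(d)})\le L(p^{(d)})$, which holds because losses are nonnegative. The losses telescope, and
$$\sum_{h=0}^dR_{I,F}(p^{(h)})\le L(p^{(0)})+d\,\big(40\rho T+2R_A(T,M)\big).$$
Dividing by $d+1$ and using linearity, we obtain our main theorem.

**Theorem 5** *Let $A$ have external regret $R_A$, and let $n,d\ge1$ be integers with $n\min\{N,(n+5)^{d-1}\}\le T$. For any family $\mathcal I$ of $M$ selection functions, the above deterministic algorithm satisfies, for every $I\in\mathcal I$ and every $F:[N]\to[N]$,*
$$R_{I,F}\le\frac T{d+1}+40\,\frac Tn\,R_A(n,N)+2R_A(T,M).$$

With exponential weights as $A$, a step takes $O(dMN^2)$ arithmetic operations, and we get the following rates.

**Corollary 6** *For $N\ge16$ and $T\ge2$, there is a deterministic algorithm, running in time polynomial in $N$, $M$ and $T$, with*
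$$\max_{I\in\mathcal I}R_I\le O\Big(\min\Big\{\frac{T\ln\ln N}{\ln T},\ \sqrt{TN\ln N}\Big\}\Big)+\sqrt{2T\ln M}.$$
*In particular, $\max_IR_I\le\epsilon T$ once $T\ge(\ln N)^{O(1/\epsilon)}+8\epsilon^{-2}\ln M$.*

**Proof** Here $\rho=\sqrt{\ln N/(2n)}$ and $2R_A(T,M)=\sqrt{2T\ln M}$. It suffices to attain each term of the minimum separately, since we can choose the better parameters in advance.

For the second term, if $T<N$ the bound is trivial. Otherwise take $n=\lfloor T/N\rfloor$ and $d=\lceil\sqrt{T/N}\,\rceil$.

For the first term, if $T\ge N^2$ then $\sqrt{TN\ln N}\le T^{3/4}\sqrt{\ln T}=O(T/\ln T)$, and the previous choice suffices. If $T<N^2$, take $n=\lceil\ln^3N\rceil$ and $d=\lfloor\ln T/\ln(n+5)\rfloor$. Then
$$\rho\le\frac1{\ln N}\le\frac2{\ln T},\qquad\frac1{d+1}\le\frac{\ln(n+5)}{\ln T}=O\Big(\frac{\ln\ln N}{\ln T}\Big).$$
If $d\ge1$, Theorem 5 applies because $(n+5)^d\le T$. If $d=0$, the trivial bound $T$ suffices. ∎

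For the single function $I\equiv1$, Theorem 5 gives back, up to constants, both the $O(\sqrt{TN\log N})$ bound of Blum and Mansour (2007) and the polylogarithmic number of steps of Dagan et al. (2024) and Peng and Rubinstein (2024).

## 4. Lower bounds with selection functions

We now show that both $\sqrt{T\log M}$ and $T\log\log N/\log T$ are necessary when there are many actions. All lower bounds in this paper hold for randomized algorithms, and the adversary draws the whole instance in advance.

Each bound persists when $N$ or $M$ is increased. Extra selection functions can be identically zero. Extra actions can be copies of an existing action, since merging the probabilities of the copies does not increase regret.

We begin with the simpler bound, which is a standard coin tossing argument.

**Theorem 7** *Let $2\le M\le2^T$. There are $M$ time selection functions and a distribution on losses for two actions such that every algorithm has $\mathbf E[\max_IR_I]\ge\frac18\sqrt{T\lfloor\log_2M\rfloor}$.*

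**Proof** Take $m=\lfloor\log_2M\rfloor$ disjoint intervals of length $b=\lfloor T/m\rfloor\ge T/(2m)$. Let $\mathcal I$ contain the indicators of all unions of these intervals. At each step the loss vector is $(0,1)$ or $(1,0)$ according to a fair coin.

Let $\Delta_{J,j}$ be the loss of the algorithm minus the loss of action $j$ on interval $J$. Taking $F\equiv j$ and selecting the intervals with $\Delta_{J,j}>0$ gives regret $\sum_J\max\{\Delta_{J,j},0\}$. Averaging over $j\in\{1,2\}$,
$$\max_IR_I\ge\frac12\sum_J\max_j\Delta_{J,j}.$$
The algorithm has expected loss $b/2$ on $J$. Hence $\mathbf E[\max_j\Delta_{J,j}]=\frac12\mathbf E|S_b|$, where $S_b$ is a sum of $b$ independent random signs. Khintchine's inequality gives $\mathbf E|S_b|\ge\sqrt{b/2}$. The expected regret is therefore at least $\frac m4\sqrt{b/2}\ge\frac18\sqrt{Tm}$. ∎

**Theorem 8** *Let $N$ be sufficiently large and $2\le T\le N^{0.99}$. There is a distribution on instances with four selection functions such that every algorithm has*
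$$\mathbf E[\max_IR_I]=\Omega\big(T\min\{1,\ \ln\ln N/\ln T\}\big).$$

**Proof** Let $B=\lfloor\sqrt{\ln N}\rfloor$, $k=\lceil\log_BT\rceil$ and $Q=2(k+2)$. Take the complete $B$-ary tree of depth $k$, and identify the time steps with its first $T$ leaves from left to right. Write $|v|$ for the depth of a node $v$. Each node has an independent uniformly random string $x_v\in[Q]^B$. The actions are the pairs $(v,x)$ with $v$ a node and $x\in[Q]^B$. Since $Q=O(\ln N)$, their number is at most $2BTQ^B\le N^{0.99+o(1)}\le N$.

If $v$ is a proper ancestor of leaf $t$, let $b(v,t)\in[B]$ be the index of the child of $v$ leading to $t$. At step $t$, an action $(v,x)$ belongs to one of four classes and has the following reward.

1. If $v$ is not on the path from the root to $t$, the reward is $0$.
2. If $v$ is a proper ancestor of $t$, and $x$ differs from $x_v$ in some position before $b(v,t)$, the reward is $|v|+1$.
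3. If $v$ is a proper ancestor of $t$, and $x$ agrees with $x_v$ in all positions before $b(v,t)$, the reward is $|v|+2$.
4. If $v=t$, the reward is $k+1+\mathbf 1[x=x_t]$.

An action with reward $\gamma$ has loss $1-\gamma/(k+2)$. The selection functions $I_1,\dots,I_4$ are the indicators of the four classes.

Condition on the algorithm's randomness and on everything it has seen when it chooses $p^t$. This fixes $p^t$ and the class of every action. The string $x_t$ is still uniform. So is the symbol of $x_v$ in position $b(v,t)$, for each proper ancestor $v$ of $t$, because nothing revealed so far depends on it. For each class $a$ we give a swap $F_a$, not depending on $t$, that raises the reward of each action of that class by at least $1/2$ in conditional expectation.

The swap $F_1$ sends every action to $(\mathrm{root},x_{\mathrm{root}})$, and gains $2$ on class 1. The swaps $F_2=F_4$ send $(v,x)$ to $(v,x_v)$. This gains $1$ on class 2, and at least $1-1/Q$ in expectation on class 4.

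The swap $F_3$ finds the first position in which $x$ differs from $x_v$, and sends $(v,x)$ to $(v',x_{v'})$, where $v'$ is the child of $v$ with that index. It leaves the action unchanged if $v$ is a leaf or $x=x_v$. For an action of class 3, the first difference is at $b(v,t)$ with probability $1-1/Q$. In that case $v'$ is on the path to $t$, and the reward rises from $|v|+2$ to $|v|+3$. Otherwise the reward falls by at most $k+1$. The expected gain is at least $1-(k+2)/Q=1/2$.

The classes partition the actions at every step, so
$$\sum_{a=1}^4\mathbf E[R_{I_a,F_a}]\ge\frac T{2(k+2)}.$$
The theorem follows because $k+2=O(\max\{1,\ln T/\ln\ln N\})$. ∎

Combining these theorems with Corollary 6 determines the optimal rate.

**Corollary 9** *For sufficiently large $N$, $2\le T\le N^{0.99}$ and $M\ge4$, the minimax value of $\mathbf E[\max_IR_I]$ with $M$ selection functions is*
$$\Theta\Big(\min\Big\{T,\ \frac{T\log\log N}{\log T}+\sqrt{T\log M}\Big\}\Big).$$

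The functions in Theorem 8 depend on the action. For time selection functions alone, Corollary 15 below gives a bound that is weaker by a factor of $\log\log N$, in a smaller range of parameters.

## 5. Swap regret relative to the selected time

In this section $\mathcal I$ consists of time selection functions, and we seek a guarantee $R_I\le\epsilon T_I+C$ for every $I$. The values $T_I$ are not known in advance. Write $L_I(p)=\sum_tI(t)\,p^t\cdot\ell^t$.

We again use a chain of stages, but now a stage must lower $L_I$ for every $I$ separately. We therefore give each $I$ its own proposers, and combine their suggestions as sleeping experts (Freund et al., 1997; Blum and Mansour, 2007), using the product update of Cesa-Bianchi et al. (2007). This increases the width by a factor of about $M$ per stage. The lower bound will show that the resulting power of $M$ cannot be improved.

Fix $\delta\in(0,1)$, and let $A$ be exponential weights. Set
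$$n=\lceil2592\,\delta^{-2}\ln N\rceil,\qquad\Lambda=1+\lfloor\log_2T\rfloor,$$
so that $\rho\le\delta/72$. A stage with parameter $D\ge1$ and input $p$ works as follows.

For each $I$, divide time into *epochs* $e=0,1,2,\dots$. Epoch $e$ ends as soon as the sum of $I(t)$ over it reaches $2^e$. In epoch $e$, run for each action $i$ a fresh copy of $\mathrm{Lazy}(s_e)$, where $s_e=\max\{1,2^e/(nD)\}$. This copy gets the scale $p_i^t$, outputs $q_{I,i}^t$, and receives the gain vector $(I(t)p_i^t(\ell_i^t-\ell_j^t))_j$. The suggestion of $I$ is the distribution $p^{I,t}=\sum_ip_i^tq_{I,i}^t$.

The stage keeps weights $w_I^t$, initially $1$. Its output and its update are
$$\hat p^t=\frac{\sum_IW_I^t\,p^{I,t}}{\sum_IW_I^t},\quad\text{where }W_I^t=I(t)w_I^t,\qquad w_I^{t+1}=w_I^t\Big(1+\frac\delta2I(t)(\hat p^t-p^{I,t})\cdot\ell^t\Big).$$
If $I(t)=0$ for all $I$, it outputs any one of the suggestions.

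**Lemma 10** *If $W(p)\le D$, then $W(\hat p)\le6n\Lambda MD$, and for every $I$ and $F$,*
$$R_{I,F}(p)\le L_I(p)-L_I(\hat p)+\delta T_I+n\Lambda D+\frac{2\ln M}\delta.$$

**Proof** Fix $I$. The sum of $I(t)$ over epoch $e$ is at most $2^e+1\le2^{e+1}$. If epoch $e$ contains a step, then the sum of $I(t)$ over the earlier epochs is at least $2^e-1$, so $2^e\le\min\{T,T_I+1\}$. Hence there are at most $\Lambda$ epochs, and $\sum_e2^e\le2(T_I+1)$.

Applying Lemma 3(b) to each action in each epoch gives
$$W(p^I)\le\sum_e\big(2^{e+1}/s_e+4D\big)\le\Lambda(2n+4)D\le6n\Lambda D.$$
Each $\hat p^t$ is a convex combination of the suggestions, so $W(\hat p)\le\sum_IW(p^I)\le 6n\Lambda MD$.

Applying Lemma 3(a) in the same way, and using $ns_eD\le2^e+nD$,
$$\begin{aligned}R_{I,F}(p)-\big(L_I(p)-L_I(p^I)\big)&\le4\rho T_I+16\rho\sum_e(2^e+nD)\\&\le36\rho T_I+48\rho n\Lambda D\ \le\ \frac\delta2T_I+n\Lambda D.\end{aligned}\tag{4}$$

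The weights remain positive, and by the choice of $\hat p^t$ their sum never changes. Thus $\ln w_I^{T+1}\le\ln M$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $I(t)^2\le I(t)$, we get
$$\frac\delta2\big(L_I(\hat p)-L_I(p^I)\big)-\frac{\delta^2}4T_I\le\ln M.$$
Multiplying by $2/\delta$ and adding (4) proves the lemma. ∎

Chain $d$ such stages, starting from a constant sequence $p^{(0)}$ and giving stage $h$ the parameter $D_h=(6n\Lambda M)^{h-1}$. Play the average of $p^{(0)},\dots,p^{(d)}$. We have $R_{I,F}(p^{(d)})\le L_I(p^{(d)})$ and $L_I(p^{(0)})\le T_I$. Summing Lemma 10 over the stages and dividing by $d+1$ proves the following theorem.

**Theorem 11** *For every integer $d\ge1$ and $\delta\in(0,1)$, there is a deterministic algorithm that, for any $M$ time selection functions, guarantees for every $I\in\mathcal I$*
$$R_I\le\Big(\frac1{d+1}+\delta\Big)T_I+(6n\Lambda)^d\,M^{d-1}+\frac{2\ln M}\delta,$$
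*where $n\Lambda=O(\delta^{-2}\log N\log2T)$.*

We turn to the lower bound. Each step has a random list of attributes, and an action is rewarded for matching up to $d-1$ of them. An action that matches fewer can be improved by selecting on one more attribute. An action that matches $d-1$ attributes, together with one further selected attribute, nearly identifies the time step. A swap can then exploit randomness that the algorithm could not have predicted.

**Lemma 12** *Let $m\ge d\ge2$ and $k,Q\ge2$ be integers. There is a distribution on instances with $Qk^m$ actions, $mk$ Boolean time selection functions, and independent identically distributed steps, such that $\sum_IT_I=mT$ and every algorithm has*
$$\sum_I\mathbf E[R_I]\ge\frac{mT}d\Big(1-\frac{d-1}m-\frac1Q-\lambda\Big),\qquad\text{where }\lambda=T\binom m{d-1}k^{-d}.$$

**Proof** At step $t$, draw $x^t\in[k]^m$ and $z^t\in[Q]$ uniformly and independently. For $c\in[m]$ and $r\in[k]$, let $I_{c,r}(t)=\mathbf 1[x_c^t=r]$. Exactly $m$ of these functions are active at each step. The actions are the pairs $(a,z)\in[k]^m\times[Q]$. The reward of $(a,z)$ is
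$$\min\big\{d-1,\ |\{c:a_c=x_c^t\}|\big\}+\mathbf 1[z=z^t],\tag{5}$$
and an action with reward $\gamma$ has loss $1-\gamma/d$.

Call step $t$ a *hit* for $(a,c,r)$ if $x_c^t=r$ and $a$ agrees with $x^t$ in at least $d-1$ coordinates other than $c$. A given step is a hit with probability at most $\binom m{d-1}k^{-d}$. Define $F_{c,r}(a,z)=(a',z')$, where $a'$ is $a$ with coordinate $c$ set to $r$. We let $z'=z^\tau$ for the last hit $\tau$ for $(a,c,r)$, and $z'=z$ if there is no hit.

Fix $t$, and condition on $x^1,\dots,x^t$, on $z^1,\dots,z^{t-1}$, and on the algorithm's randomness. This fixes $p^t$. Fix an action $(a,z)$ and a coordinate $c$, let $r=x_c^t$, and consider the effect of $F_{c,r}$ on the reward at step $t$. The first term of (5) does not decrease. Before the swap, the second term has conditional expectation $1/Q$. There are three cases.

- Step $t$ is a hit. It is the last hit with conditional probability at least $1-\lambda$, and in that case $z'=z^t$. The expected gain is at least $1-\lambda-1/Q$.
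- Step $t$ is not a hit and $a_c\ne x_c^t$. Then $a$ agrees with $x^t$ in at most $d-2$ coordinates, so the first term of (5) rises by $1$. The expected gain is at least $1-1/Q$.
- Step $t$ is not a hit and $a_c=x_c^t$. The expected gain is at least $-1/Q$. In this case $a$ agrees with $x^t$ in at most $d-1$ coordinates, one of which is $c$. It therefore occurs for at most $d-1$ values of $c$.

Summed over $c$, the expected gain is at least $m-(d-1)-m/Q-m\lambda$. Averaging over actions with weights $p^t$, summing over $t$, and dividing by $d$ gives the claimed bound on $\sum_{c,r}\mathbf E[R_{I_{c,r},F_{c,r}}]$. ∎

Let $C^*(\epsilon,N,M,T)$ be the infimum of the values $C$ for which some algorithm guarantees $\mathbf E[R_I-\epsilon T_I]\le C$ for each of $M$ time selection functions, against every adversary.

**Theorem 13** *Let $d\ge2$ be an integer and $0<\epsilon<1/d$. There are constants $m$ and $\kappa>0$, depending only on $d$ and $\epsilon$, such that for all sufficiently large $M$ and all $N,T\ge M^m$,*
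$$C^*(\epsilon,N,M,T)\ge\kappa M^{d-1}.$$

**Proof** Put $\alpha=(1-d\epsilon)/4$, and let
$$m=\lceil d/\alpha\rceil,\qquad Q=\lceil1/\alpha\rceil,\qquad k=\lfloor M/m\rfloor,\qquad T_0=\Big\lfloor\alpha k^d\Big/\binom m{d-1}\Big\rfloor.$$
Then $Qk^m\le M^m\le N$ and $T_0\le M^d\le T$. Use the instance of Lemma 12 for the first $T_0$ steps, and set all selection functions and losses to zero afterwards. Each of the three subtracted terms in the lemma is at most $\alpha$. Summing the algorithm's guarantee over the $mk$ functions gives
$$\frac{mT_0}d(1-3\alpha)\le\epsilon mT_0+mkC.$$
Since $(1-3\alpha)/d-\epsilon=\alpha/d$, we conclude that $C\ge\alpha T_0/(dk)\ge\kappa M^{d-1}$. ∎

Now take $d=\lfloor1/\epsilon\rfloor$ in both theorems, and $\delta=\epsilon-1/(d+1)$ in Theorem 11. The exponents agree.

**Corollary 14** *Fix $\epsilon\in(0,1/2)$ with $1/\epsilon$ not an integer, and let $m$ be as in Theorem 13. If $M\to\infty$ with $N,T\ge M^m$ and $\log NT=M^{o(1)}$, then*
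$$C^*(\epsilon,N,M,T)=M^{\lfloor1/\epsilon\rfloor-1+o(1)}.$$
*When $N$ and $T$ are polynomial in $M$, the upper and lower bounds differ by a factor polylogarithmic in $M$.*

Lemma 12 also supplies the lower bound promised at the end of Section 4.

**Corollary 15** *Let $T\ge2$, $N\ge4T^{20}$ and $M\ge128\log_2T$. With $M$ Boolean time selection functions, every algorithm can be forced to have $\mathbf E[\max_IR_I]=\Omega(T/\log T)$, even when the steps are independent and identically distributed.*

**Proof** Take $d=1+\lfloor\log_2T\rfloor$, $m=4(d-1)$, $k=32$ and $Q=4$. Then $Qk^m\le4T^{20}$, $mk\le128\log_2T$, and $\lambda\le2^d\,2^m\,32^{-d}=1/16$. Lemma 12 gives $\sum_I\mathbf E[R_I]\ge mT/(4d)$. One of the $32m$ functions therefore has $\mathbf E[R_I]\ge T/(128d)$. ∎

## 6. Conclusion and open problems

We have given a reduction from external regret to swap regret that handles $M$ selection functions at an additive cost of $O(\sqrt{T\log M})$, and needs a number of steps only polylogarithmic in $N$ for any fixed accuracy. When regret is measured against the amount of selected time, the cost becomes polynomial in $M$, with exponent $\lfloor1/\epsilon\rfloor-1$.

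Several questions remain. Corollary 9 covers $T\le N^{0.99}$, and we do not claim that the logarithmic factors in Corollary 6 are optimal for longer horizons. When $1/\epsilon$ is an integer at least $3$, Theorems 11 and 13 only place the exponent of $M$ between $1/\epsilon-2$ and $1/\epsilon-1$. Our algorithms take time polynomial in $N$ and $M$, and it would be useful to avoid this when the actions or the selection functions have a succinct description. Finally, we do not know whether the cost of time selection remains additive in the partial information model.

## References

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

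N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In *STOC*, 2024. arXiv:2310.19786.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

S. Ito. A tight lower bound and efficient reduction for swap regret. In *NeurIPS*, 2020.

S. Khot and A. K. Ponnuswami. Minimizing wide range regret with time selection functions. In *COLT*, 2008.

D. Lee, G. Noarov, M. Pai, and A. Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. In *NeurIPS*, 2022. arXiv:2108.03837.

E. Lehrer. A wide range no-regret theorem. *Games and Economic Behavior*, 42:101–115, 2003.

M. Mohri and S. Yang. Online learning with transductive regret. In *NeurIPS*, 2017.

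B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*, 2024. arXiv:2310.19647.

*Sharp bounds for high-dimensional online calibration.* Preprint, arXiv:2612.46695. (Section 1.3 cites the result of Zou as "Zou, 2026c".)

B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. In *NeurIPS*, 2024.
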